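# A Short Proof of the Optimal Randomization Theorem for Adversarial Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender who switches at random between two classifiers becomes harder to reverse engineer, but may lose accuracy. Vorobeychik and Li showed that the best compromise is either a fair coin or no randomization at all. We prove their characterization in one paragraph, with no preliminary lemma, by solving the attacker's problem separately at each input. Their two theorems on targeted attacks then turn out to be one special case of this characterization. Their three theorems on indiscriminate attacks follow from a single identity, obtained by counting correct answers rather than errors. One of these three is incorrect as printed, and we prove its corrected form.

**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

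**Keywords**

Adversarial classification, randomization, reverse engineering

## 1. INTRODUCTION

A spam filter or malware detector reveals something about itself with every decision, and an adversary can use these decisions to find a way around it. Lowd and Meek [6] studied such attacks on linear classifiers, and Nelson et al. [7] on convex-inducing ones. A natural response is to choose the classifier at random. Colbaugh and Glass [2] found uniform randomization optimal in a model with two equally accurate classifiers. Vorobeychik and Li [8] allowed arbitrary accuracies, and showed that the optimal policy does not drift toward the better classifier as its advantage grows: it stays uniform up to a threshold, and then becomes deterministic.

We take this characterization [8, Theorem 3.1] as the main theorem of their paper. The only earlier proof we know is the original, which has four stages:

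1. An upper bound on the attacker's error is taken from a theorem about $n$ classifiers.
2. A matching lower bound is derived by splitting events, in effect a triangle inequality.
3. A separate lemma, proved by cases and contradiction, discards half of the policies.
4. The remaining linear problem is solved.

Our proof compares guesses at a single input instead of comparing classifiers on average. At one input the attacker is guessing either a constant or a coin toss, and the same classifier makes the best guess everywhere. This gives the attacker's exact error in one step, after which the optimal policies can be read from two slopes. It also shows that the best fit is essentially unique for a nonuniform policy, which is what the attack models need.

The saving is larger in those models. For targeted attacks [8, Theorems 5.1 and 5.2] there is no further optimization to do. For indiscriminate attacks [8, Theorems 6.1–6.3], one short count takes the place of the conditional probability calculations in Appendices F, G, I and J of [8]. Part of that calculation concerns more general manipulations, which none of the optimal policy theorems requires.

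The tools are classical. Minimizing error input by input is the usual argument for the optimality of the Bayes classifier [4, Theorem 2.1]. The closest later work is by Dbouk and Shanbhag [3, Theorem 1], who prove a similar dichotomy for a different problem, robustness to bounded perturbations, and note its resemblance to [8]. They also argue pointwise, sorting inputs into five configurations to obtain a piecewise linear risk. Our contribution is the shorter derivation for the models of [8], together with the correction in Section 6.3.

## 2. REVERSE ENGINEERING A RANDOMIZED CLASSIFIER

Inputs $x$ are drawn from a distribution $\mathcal P$ and have true labels $\bar h(x)\in\{0,1\}$. The defender holds binary classifiers $h_i\in\mathcal H_i$, $i=1,\dots,n$, with errors and disagreements

$$\epsilon_i=\Pr\{h_i(x)\ne\bar h(x)\},\qquad \Delta_{ij}=\Pr\{h_i(x)\ne h_j(x)\}.$$

Under a policy $\vec p$, the defender draws $i$ with probability $p_i$, independently of $x$, and answers $z=h_i(x)$. The attacker observes pairs $(x,z)$ and seeks a function $h$ in $\mathcal H=\bigcup_i\mathcal H_i$ with small *fitting error* $e(h)=\Pr\{h(x)\ne z\}$. A minimizer is called a *best fit*. The errors of the attacker and the defender are

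$$\Sigma_A(\vec p)=\inf_{h\in\mathcal H}e(h),\qquad \Sigma_D(\vec p)=\sum_i p_i\epsilon_i.$$

These definitions are all that the later sections need. For completeness, we also record why an efficient attacker can approach $\Sigma_A$.

**Definition 2.1** (following [1, 8]). *A class is* efficiently learnable *if a polynomial-time algorithm has the following property for every joint distribution of inputs and labels. Given at least $m_0(\epsilon,\delta)$ independent examples, where $m_0$ is polynomial in $1/\epsilon$ and $1/\delta$, it returns a member of the class whose error is, with probability at least $1-\delta$, within $\epsilon$ of the infimum over the class.*

As usual, the returned hypotheses are understood to be evaluable in polynomial time.

**Theorem 2.1.** *If every $\mathcal H_i$ is efficiently learnable, so is $\mathcal H$. Thus the attacker can efficiently achieve fitting error at most $\Sigma_A(\vec p)+\epsilon$ with probability at least $1-\delta$. Moreover,*

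$$\Sigma_A(\vec p)\le\min_i\sum_{j\ne i}p_j\Delta_{ij}\le 2\max_i\epsilon_i.$$

This collects Theorem 2.1 (the case $n=1$), Theorem 2.2 and Corollary 2.3 of [8]. Here we claim no simplification: the argument is theirs, with the standard selection step written out. Proofs not given in the text appear in the appendix.

## 3. OPTIMAL RANDOMIZATION: BASELINE MODEL

From now on, as in [8], there are two classifiers, with $\Delta=\Delta_{12}>0$ and $d=\epsilon_1-\epsilon_2\ge0$. Let $p$ be the probability of using $h_1$, so that $\Sigma_D(p)=\epsilon_2+pd$. Given a weight $\beta\in[0,1]$, the defender maximizes

$$U(p)=\beta\,\Sigma_A(p)-(1-\beta)\,\Sigma_D(p).$$

**Theorem 3.1** (Vorobeychik and Li). *Let $a=\beta\Delta$ and $b=(1-\beta)(\epsilon_1-\epsilon_2)$. The set of maximizers of $U$ on $[0,1]$ is*

$$\begin{cases}\{1/2\}&\text{if } a>b,\\ \{0\}&\text{if } a<b,\\ [0,1/2]&\text{if } a=b>0,\\ [0,1]&\text{if } a=b=0.\end{cases}$$

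*Proof.* Fix $x$. If $h_1(x)=h_2(x)$, copying either classifier predicts $z$ without error. Otherwise the two possible guesses are $h_1(x)$ and $h_2(x)$, and they fail with probabilities $1-p$ and $p$. So copying the likelier classifier, which belongs to $\mathcal H$, is optimal at every $x$, and

$$\Sigma_A(p)=\Delta\min\{p,1-p\}.$$

Hence $U$ has slope $a-b$ on $[0,1/2]$ and slope $-a-b$ on $[1/2,1]$. If $a=b=0$, it is constant. Otherwise the second slope is negative, and the sign of the first gives the three remaining cases. □

This is the full statement of [8, Theorem 3.1], with the degenerate case $a=b=0$ listed separately.

Two facts from the proof will be used again. Write $q_1=1-p$ and $q_2=p$, so that $q_i$ is the probability that the defender does *not* use $h_i$. First,

$$e(h_i)=\Delta q_i. \tag{1}$$

Second, when $p\ne1/2$ the best guess at each input is unique. Every best fit therefore agrees almost everywhere with $h_2$ if $p<1/2$, and with $h_1$ if $p>1/2$.

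## 4. MODELS OF MANIPULATION

In the remaining models of [8], the attacker selects one of $h_1,h_2$ to manipulate, and the defender maximizes accuracy after the attack. The attacker either *attacks the best fit* or *attacks to maximize the defender's error*. As in [8], ties are broken in the defender's favor. Let $V_i(p)$ be the defender's accuracy when $h_i$ is attacked. In the notation of [8], $V_i=1-O(h_i)$.

### 4.1 Targeted Attacks

A targeted attack on $h_i$ always succeeds if the defender uses $h_i$. If the defender uses the other classifier, it fails with probability $\Delta$. Thus, by (1),

$$V_i(p)=\Delta q_i=e(h_i). \tag{2}$$

### 4.2 Indiscriminate Attacks

An indiscriminate attack on $h_i$ *affects* some inputs. Both classifiers are wrong on an affected input, and nothing changes on the others. Conditional on which classifiers were originally right, an input is affected with probability $\bar f_i$ if $h_i$ was right, and with probability $f_i$ if $h_i$ was wrong. The defender's draw is independent of all this.

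This is *Model II* of [8]. Put $D_i=\bar f_i-f_i$. *Model I* is the case $D_1=D_2=0$. Let $\gamma_i$ be the probability that $h_i$ is wrong and the other classifier is right, so that $\gamma_1,\gamma_2$ are the $\gamma_{12},\gamma_{21}$ of [8].

**Lemma 4.1.** *In Models I and II,*

$$V_i(p)=(1-\bar f_i)\bigl(1-\Sigma_D(p)\bigr)+D_i\gamma_iq_i. \tag{3}$$

*Proof.* An answer is right after the attack exactly when it was right before and the input is unaffected. It was right before with probability $1-\Sigma_D(p)$. Such an answer survives with probability $1-\bar f_i$, plus an extra $D_i$ if $h_i$ was wrong. The extra term applies when only the other classifier was right and the defender used it, an event of probability $\gamma_iq_i$. □

## 5. TARGETED ATTACKS

**Theorem 5.1** ([8, Theorems 5.1 and 5.2]). *Against a targeted attack, the unique optimal policy is $p^*=1/2$, whether the attacker attacks the best fit or maximizes the defender's error.*

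*Proof.* By (2), both attackers minimize $e(h_i)$, leaving the defender with accuracy $\Delta\min\{p,1-p\}=\Sigma_A(p)$. Apply Theorem 3.1 with $\beta=1$. □

The two attackers lead to the same policy because they solve the same problem: the defender's accuracy under attack *equals* the attacker's fitting error.

## 6. INDISCRIMINATE ATTACKS

### 6.1 Attacks on the Best Fit

The picture is much like that of Section 3. Below $1/2$ the attacker chooses $h_2$, and (3) is affine in $p$. Above $1/2$ the attacker chooses $h_1$, and both terms of (3) are nonincreasing if $D_1\ge0$. It remains only to compare the policies $0$ and $1/2$.

**Theorem 6.1** ([8, Theorem 6.1], with denominators cleared). *In Model I, when the best fit is attacked, $p=0$ is optimal if and only if*

$$2(f_2-f_1)(1-\epsilon_2)\le(1-f_1)\,d.$$

*Otherwise $p=1/2$ is optimal.*

**Theorem 6.2** ([8, Theorem 6.2], corrected). *In Model II with $D_1,D_2\ge0$, when the best fit is attacked, $p=0$ is optimal if and only if both*

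$$D_2\gamma_2\le(1-\bar f_2)\,d \tag{4}$$

*and*

$$2(\bar f_2-\bar f_1)(1-\epsilon_2)+D_1\gamma_1\le(1-\bar f_1)\,d. \tag{5}$$

*Otherwise $p=1/2$ is optimal.*

### 6.2 Attacks That Maximize the Defender's Error

**Theorem 6.3** ([8, Theorem 6.3]). *In Model I, when the attacker maximizes the defender's error, $p=0$ is optimal.*

*Proof.* By (3), the defender's accuracy is $(1-\max\{f_1,f_2\})(1-\epsilon_2-pd)$, which is nonincreasing in $p$. □

For Model II with this attacker, [8] discusses cases without asserting a dichotomy. By (3), the accuracy is the minimum of two affine functions, so it is maximized at $0$, at $1$, or where they cross. The crossing point can be the only optimum. For example, if $\bar f_1=\bar f_2=1$, $f_1=f_2=0$ and $\gamma_1,\gamma_2>0$, the accuracy is $\min\{\gamma_1(1-p),\gamma_2p\}$, and $p^*=\gamma_1/(\gamma_1+\gamma_2)$.

### 6.3 Discussion

The printed Theorem 6.2 of [8] differs from the one above in two places. Its version of (4) has $\epsilon_2-\epsilon_1$ in place of $d$. Its version of (5) has, after rearrangement, an extra $2D_2\gamma_2$ on the right. The latter comes from an extra constant $-D_2\gamma_2$ in the formula for $O(h_2)$ in [8, Lemma 6.2], which also enters the case analysis in [8, Section 6.2.2].

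Both corrections are necessary. Take three inputs with probabilities $1/2$, $3/8$ and $1/8$. Both classifiers are right on the first, only $h_1$ is wrong on the second, and only $h_2$ is wrong on the third.

If all $f_i$ and $\bar f_i$ vanish, the attack does nothing and $0$ is the only optimal policy. The printed theorem selects $1/2$.

If $f_1=\bar f_1=3/8$, $f_2=0$ and $\bar f_2=1/2$, the printed conditions with the sign repaired read $2\ge1$ and $13/16\ge3/4$, and so select $0$. However, $V_2(0)=14/32<15/32=V_1(1/2)$.

The qualitative conclusion of that theorem, that $0$ or $1/2$ is optimal, is unaffected.

## 7. CONCLUSION

The best way to imitate a random choice between two classifiers is to copy the likelier one. The best fit therefore changes only at $p=1/2$, however accurate the classifiers are, and on each side of that point the defender's objective is affine. This explains why the optimal policy against such an attacker jumps from a fair coin to the better classifier. Other probabilities can become necessary when the attacker switches targets at a different point, as in the example of Section 6.2.

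## 8. REFERENCES

[1] Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] Richard Colbaugh and Kristin Glass. Predictive defense against evolving adversaries. In *IEEE International Conference on Intelligence and Security Informatics*, pages 18–23, 2012.

[3] Hassan Dbouk and Naresh R. Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. In *International Conference on Machine Learning*, 2023. arXiv:2302.01375.

[4] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] Daniel Lowd and Christopher Meek. Adversarial learning. In *ACM SIGKDD International Conference on Knowledge Discovery in Data Mining*, pages 641–647, 2005.

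[7] Blaine Nelson, Benjamin I. P. Rubinstein, Ling Huang, Anthony D. Joseph, Steven J. Lee, Satish Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332, 2012.

[8] Yevgeniy Vorobeychik and Bo Li. Optimal randomized classification in adversarial settings. In *International Conference on Autonomous Agents and Multiagent Systems*, 2014.

## APPENDIX

## A. PROOF OF THEOREM 2.1

Run the learner for each $\mathcal H_i$ on the first half of a sample of size $2m$, obtaining $g_1,\dots,g_n$. Return the $g_i$ that makes the fewest mistakes on the second half.

Take $m$ large enough that each learner has excess error at most $\epsilon/3$ except with probability $\delta/(2n)$, and that $m\ge\frac{9}{2\epsilon^2}\ln\frac{4n}{\delta}$. A polynomial $m$ suffices. Hoeffding's inequality [5] states that the average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $t$ with probability at most $2\exp(-2mt^2)$. So the error rate of each $g_i$ on the second half is within $\epsilon/3$ of $e(g_i)$, except with probability $\delta/(2n)$. By a union bound, with probability at least $1-\delta$ the returned function has error at most

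$$\min_i e(g_i)+2\epsilon/3\le\inf_{h\in\mathcal H}e(h)+\epsilon.$$

This argument applies to any joint distribution of inputs and labels.

Finally, $\Sigma_A(\vec p)\le e(h_i)=\sum_{j\ne i}p_j\Delta_{ij}$ for every $i$. Also $\Delta_{ij}\le\epsilon_i+\epsilon_j$, since two classifiers can disagree only where one of them is wrong. □

## B. PROOF OF THEOREMS 6.1 AND 6.2

By Section 3 and the rule for ties, the defender's accuracy is $V_2(p)$ for $p<1/2$, is $V_1(p)$ for $p>1/2$, and is the larger of the two at $1/2$. By (3), $V_2$ is affine and $V_1$ is nonincreasing. Hence $0$ or $1/2$ is optimal, and $0$ is optimal exactly when both of the following are nonnegative:

$$\begin{aligned}
2\bigl[V_2(0)-V_2(1/2)\bigr]&=(1-\bar f_2)\,d-D_2\gamma_2,\\
2\bigl[V_2(0)-V_1(1/2)\bigr]&=(1-\bar f_1)\,d-D_1\gamma_1-2(\bar f_2-\bar f_1)(1-\epsilon_2).
\end{aligned}$$

These are conditions (4) and (5). In Model I, (4) always holds and (5) is the condition of Theorem 6.1. □
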